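# Regret in the Random-Yield Newsvendor Model under Wasserstein Balls of Finite and Infinite Order

Claude

*Autonomous unpublished manuscript*

We study minimax regret ordering when the joint distribution of demand and yield lies in a type-$\rho$ Wasserstein ball around $N$ samples. The support is a bounded rectangle, and the mean yield has a known positive lower bound on the ball. Chen and Xie (2021) treat $\rho=\infty$ with the $\ell_\infty$ norm by an iterative search, and Fiechtner and Blanchet (2025) treat finite $\rho$ with deterministic yield. For every fixed order $\rho$ and weighted $\ell_q$ norm, with $\rho$ and $q$ rational or infinite, we compute an $\varepsilon$-optimal order from $L$-bit data in $N^2\,\mathrm{poly}(L,\log N,\log(1/\varepsilon))$ bit operations. We solve the model of Chen and Xie exactly with $O(N\log^2N)$ arithmetic operations, comparisons, and square roots. If the radius $\theta$ is small and the center is within $\theta/2$ of a distribution whose density is bounded above and away from zero, the minimax regret has exact order $\theta^{2\rho/(\rho+1)}$. Polynomial solvability extends to pricing and to any fixed number of suppliers or items, over bounded polyhedral decision sets. When the number of suppliers is part of the input, computing the minimax regret is strongly NP-hard.

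*Key words:* newsvendor; random yield; minimax regret; Wasserstein distance; computational complexity

*History:* January 2027

---

## 1. Introduction

A firm that orders from an unreliable supplier faces two unknowns: how much its customers will ask for, and what fraction of its order will arrive (Yano and Lee 1995). A finite record of past seasons determines their joint distribution only approximately. Distributionally robust optimization, which goes back to Scarf (1958), therefore evaluates an order against a set of distributions. A common choice is a Wasserstein ball around the empirical distribution (Mohajerin Esfahani and Kuhn 2018, Blanchet and Murthy 2019, Gao and Kleywegt 2023).

The minimax regret criterion compares an order with the best order for each distribution in the set. Yue et al. (2006) and Perakis and Roels (2008) apply it to the newsvendor with moment information. Chen and Xie (2021) introduce random yield and use a type-$\infty$ ball with a weighted $\ell_\infty$ norm. Their Theorem 1 reduces the model to a search over a bounded interval, which they carry out by golden section. They also prove a necessary optimality condition and a regret bound that is linear in the radius. Their analysis depends on each sample moving independently within its own rectangle.

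For a finite order, the samples share one transportation budget. Fiechtner and Blanchet (2025) give a polynomial-time algorithm for this case when only demand is random. It rests on the worst-case profit difference being concave in the benchmark order, on each side of the chosen order. For general max-affine losses, they show that evaluating the regret is NP-hard, and they give nonconvex exact formulations and convex relaxations.

Random yield destroys this concavity, and even unimodality can fail (Example 1). A grid search remains possible, but its cost is polynomial in $1/\varepsilon$ rather than $\log(1/\varepsilon)$. To our knowledge, no algorithm with logarithmic dependence on the accuracy was known for random yield and any finite order.

Our contributions are as follows. The first three assume a bounded rectangular support and a positive lower bound on the mean yield.

1. **Finite orders and other norms (Theorem 2, the main result).** For fixed $\rho,q\in[1,\infty]$, each rational or infinite, the model can be solved to accuracy $\varepsilon$ in time nearly quadratic in $N$ and polynomial in $\log(1/\varepsilon)$. The time is nearly linear in $N$ when $\rho=\infty$.
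2. **An exact solution (Theorem 3).** For $\rho=q=\infty$, an exactly optimal order can be found with $O(N\log^2N)$ arithmetic operations, comparisons, and square roots.
3. **Sharp localization and regret (Proposition 1 and Theorem 1).** We replace the interval of Chen and Xie by the set of orders that are optimal for some distribution in the ball. For small balls centered near a density bounded above and away from zero, this interval has length $\Theta(\theta^{\rho/(\rho+1)})$ and the regret is $\Theta(\theta^{2\rho/(\rho+1)})$. For $\rho=\infty$ and independent samples, this improves their regret rate from $N^{-1/2}$ to $N^{-1}$, up to logarithms.
4. **Several decisions (Theorems 4 and 5).** Chen and Xie name pricing and multiple items as open directions. With a fixed number of decisions ranging over a polytope, both are solvable in polynomial time. With an unrestricted number of suppliers, computing the optimal value is strongly NP-hard, even for $\rho=q=\infty$.

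**Notations.** We write $[N]=\{1,\dots,N\}$ and $a^+=\max\{a,0\}$, and we set $a/0=+\infty$ for $a>0$. For $\rho=\infty$, the ratio $\rho/(\rho+1)$ means $1$. Polynomials denoted by $\mathrm{poly}(\cdot)$ may depend on the quantities declared fixed. Proofs are in Appendix A.

## 2. Model Formulation, Ambiguity Set, and Decision Criterion

### 2.1. Model Formulation

Let $p>c>0$ be the unit price and cost. An order $x\ge0$ with yield $u$ and demand $v$ earns
$$\Pi(x,w)=p\min\{ux,v\}-cux,\qquad w=(u,v).$$
The pair $w$ lies in a bounded rectangle $\mathcal W=[\underline u,\bar u]\times[\underline v,\bar v]\subseteq[0,1]\times\mathbb R_+$ with $\bar v>0$. The expected profit $\pi_{\mathbb P}(x)=\mathbb E_{\mathbb P}[\Pi(x,w)]$ is concave and $p$-Lipschitz. Its right derivative is
$$\pi'_{\mathbb P}(x)=\mathbb E_{\mathbb P}\big[u\,(p\,\mathbb I_{\{v>ux\}}-c)\big].\tag{1}$$

### 2.2. Type-$\rho$ Wasserstein Ball

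For $\kappa>0$ and $q\in[1,\infty]$, put $\|(u,v)\|=\|(\kappa u,v)\|_q$. For $\rho\in[1,\infty]$, let $d_\rho(\mathbb P_1,\mathbb P_2)$ be the infimum of the $L^\rho$ norm of $\|w_1-w_2\|$ over couplings of $\mathbb P_1$ and $\mathbb P_2$. Let $\hat{\mathbb P}$ be the empirical distribution of $\hat w_1,\dots,\hat w_N\in\mathcal W$. For $\theta>0$, the ambiguity set is
$$\mathcal F=\{\mathbb P\text{ on }\mathcal W: d_\rho(\mathbb P,\hat{\mathbb P})\le\theta\}.$$
It is convex and weakly compact. Sections 3 and 4 use the following assumption.

**Assumption 1.** *A number $\mu>0$ is given with $\mathbb E_{\mathbb P}[u]\ge\mu$ for all $\mathbb P\in\mathcal F$.*

One may take $\underline u$ or $\frac1N\sum_i\hat u_i-\theta/\kappa$ if either is positive. By compactness, some such $\mu$ exists unless $\mathcal F$ contains a distribution under which nothing is ever delivered. In that case the interval of Chen and Xie is unbounded as well.

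Put $R=p\bar v/(c\mu)$. For $y>R$ we have $\pi_{\mathbb P}(y)\le p\bar v-c\mu y<0=\pi_{\mathbb P}(0)$. Hence all maximizers of $\pi_{\mathbb P}$, $\mathbb P\in\mathcal F$, lie in $[0,R]$.

### 2.3. Decision Criterion

Let $\Lambda(x,y,w)=\Pi(y,w)-\Pi(x,w)$ and $h(x,y)=\max_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[\Lambda(x,y,w)]$. The regrets of ordering too little and too much are
$$\bar\gamma(x)=\max_{y\ge x}h(x,y),\qquad \underline\gamma(x)=\max_{0\le y\le x}h(x,y).$$
For $x\le R$, the first maximum may be restricted to $y\le R$. The minimax regret model is
$$\gamma^*=\min_{x\ge0}\gamma(x),\qquad \gamma(x)=\max\{\bar\gamma(x),\underline\gamma(x)\}.\tag{2}$$

## 3. Minimax Regret Model with a General Wasserstein Order

### 3.1. Properties of the Minimax Regret Model

We begin with a condensed form of Lemmas 1 and 2 of Chen and Xie (2021).

**Lemma 1.** *Let $h_i(x,y)$ be the maximum of $\Lambda(x,y,\cdot)$ over a rectangle $[\underline u_i,\bar u_i]\times[\underline v_i,\bar v_i]\subseteq\mathcal W$ with $\bar u_i,\bar v_i>0$. Put $d=|y-x|$. For $y\ge x$,*
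$$h_i(x,y)=\begin{cases}(p-c)\bar u_id& y\le \bar v_i/\bar u_i,\\ (p-c)\bar v_i(1-x/y)& \bar v_i/\bar u_i\le y\le\bar v_i/\underline u_i,\\ p(\bar v_i-\underline u_ix)^+-c\underline u_id& y\ge\bar v_i/\underline u_i.\end{cases}\tag{3}$$
*For $y\le x$,*
$$h_i(x,y)=\max\big\{-(p-c)\underline u_id,\ c\bar u_id-p(\underline v_i-\bar u_iy)^+\big\}.\tag{4}$$

Perakis and Roels (2008) observed that the two regrets balance at the optimum. Chen and Xie proved that this is necessary in their model. The condition is necessary and sufficient for every order and norm.

**Proposition 1.** *Under Assumption 1, the orders that maximize $\pi_{\mathbb P}$ for at least one $\mathbb P\in\mathcal F$ form an interval $[\underline x,\bar x]\subseteq[0,R]$. Model (2) has an optimal solution, and all its optimal solutions lie in this interval. An order $x$ is optimal if and only if $\bar\gamma(x)=\underline\gamma(x)$. The difference $\bar\gamma-\underline\gamma$ is nonincreasing, and*
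$$\gamma^*\ge\min\{\bar\gamma(x),\underline\gamma(x)\}\quad\text{for all }x\ge0.\tag{5}$$
*If $\gamma^*>0$, the optimal order $x^*$ is unique and*
$$\gamma(x)-\gamma^*\ge\gamma^*\,|x-x^*|/(\bar x-\underline x).\tag{6}$$

The interval of Chen and Xie is determined by the extreme demand-to-yield ratios in the data, so in general it does not shrink to a point with $\theta$. The next theorem gives the rate at which $[\underline x,\bar x]$ shrinks, together with the rate of the regret.

**Theorem 1.** *Let $\mathcal W$ have nonempty interior, and let $\mathbb P_0$ have a density on $\mathcal W$ bounded between two positive constants. There are $C,\theta_0>0$, depending only on $\mathbb P_0,\mathcal W,p,c,\kappa$, with the following property. If $\rho,q\in[1,\infty]$, $\theta\le\theta_0$, and $d_\rho(\hat{\mathbb P},\mathbb P_0)\le\theta/2$, then Assumption 1 holds with $\mu=\mathbb E_{\mathbb P_0}[u]/2$, and*
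$$C^{-1}\theta^{\frac{\rho}{\rho+1}}\le\bar x-\underline x\le C\theta^{\frac{\rho}{\rho+1}},\qquad C^{-1}\theta^{\frac{2\rho}{\rho+1}}\le\gamma^*\le C\theta^{\frac{2\rho}{\rho+1}}.$$

For smooth losses with a unique, nondegenerate optimizer, Fiechtner and Blanchet (2025) find regret of order $\theta^2$ when $1<\rho<\infty$. The kink in the newsvendor profit changes the exponent, which reaches $2$ only at $\rho=\infty$. Our upper bound adapts the curvature argument used for sample average approximation (see Chen and Ma 2024).

**Remark 1.** Suppose the samples are drawn independently from such a $\mathbb P_0$. By Theorem 1.1 of García Trillos and Slepčev (2015), for each $\alpha>2$ there is $C'$ such that $d_\infty(\hat{\mathbb P},\mathbb P_0)\le C'N^{-1/2}(\log N)^{3/4}$ with probability $1-O(N^{-\alpha/2})$. Take $\rho=\infty$ and let $\theta$ be twice this bound. On that event, for large $N$,
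$$\gamma^*=\Theta\big(N^{-1}(\log N)^{3/2}\big).$$
For a radius of the same order, Remark 1 of Chen and Xie gives $O(N^{-1/2}(\log N)^{3/4})$. ◇

### 3.2. Efficient Search without Concavity

Proposition 1 reduces (2) to bisection, provided that $\bar\gamma$ and $\underline\gamma$ can be evaluated. Their evaluation is a global optimization problem.

**Example 1.** Let $p=3$, $c=1$, and $x=5$. If $\mathcal W=[\frac14,1]\times[4,6]$ and $\theta$ exceeds its diameter, then $\mathcal F$ contains every distribution on $\mathcal W$. By (4), $h(5,y)$ equals $-\frac32,-1,1$ at $y=2,3,4$. Thus concavity on $[0,x]$ fails for every $\rho$ and $q$.

Next take $\mathcal W=[\frac14,1]\times[0,6]$, samples $(\frac58,5)$ and $(\frac58,2)$, $\theta=1$, $\kappa=\frac83$, and $\rho=q=\infty$. Then $h(5,y)$ equals $1,\frac12,1$ at $y=1,3,4$, so it is not unimodal on $[0,x]$. The dip persists for all large finite $\rho$, because the compact type-$\rho$ balls decrease to the type-$\infty$ ball. ◇

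We use two standard results. The first is Wasserstein duality (Blanchet and Murthy 2019, Gao and Kleywegt 2023). For a continuous integrand on a compact support, $\theta>0$, and $\rho<\infty$, it states that
$$h(x,y)=\min_{\lambda\ge0}\Big\{\lambda\theta^\rho+\frac1N\sum_{i\in[N]}\max_{w\in\mathcal W}\big(\Lambda(x,y,w)-\lambda\|w-\hat w_i\|^\rho\big)\Big\}.\tag{7}$$
For $\rho=\infty$, each sample moves separately, so
$$h(x,y)=\frac1N\sum_{i\in[N]}\max\{\Lambda(x,y,w):w\in\mathcal W,\ \|w-\hat w_i\|\le\theta\}.\tag{8}$$

The second result comes from real algebraic geometry (Collins 1975, Basu et al. 2006).

**Fact A.** *Fix the number of real variables. The following tasks take time polynomial in the length of a first-order formula and in the degrees and coefficient bit lengths of its polynomials: deciding it, eliminating its quantifiers, and computing a cylindrical decomposition on whose cells its polynomials have constant signs. The decomposition includes a quantifier-free description and an algebraic sample point for each cell. If the number and degrees of the input polynomials are bounded, so are those of the output.*

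Fact A does not apply directly to (7). A sum of $N$ algebraic functions can have degree exponential in $N$, and giving each summand its own variable makes the dimension grow. Vigneron (2014) optimizes such sums in time polynomial in $1/\varepsilon$. We instead approximate each summand by a piecewise *polynomial* of size polynomial in $\log(1/\varepsilon)$. Adding polynomials does not raise their degree.

**Lemma 2.** *Fix $D\ge1$. For an integer $b\ge1$, one can compute in $\mathrm{poly}(b)$ time a list of polynomials $g\in\mathbb Q[a_0,\dots,a_D]$ with the following property. If $a$ is real, $\max_j|a_j|\le2^b$, $|a_D|\ge2^{-b}$, and $t$ is a real root of $\sum_ja_jT^j$, then $|g(a)-t|\le2^{-b}$ for some $g$ in the list.*

Say that $f:\mathbb R^n\to\mathbb R$ has *size $b$* if its graph is defined by a first-order formula of fixed length and degree whose rational coefficients have bit length at most $b$.

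**Lemma 3.** *Let $f$ have size $b$, and let $B$ be a box with rational corners of bit length at most $b$. Suppose $f$ is $2^b$-Lipschitz within distance $1$ of $B$. In $\mathrm{poly}(b)$ time one can compute polynomials $g_1,g_2,\dots$ with dyadic coefficients, and quantifier-free descriptions of the sets*
$$S_k=\{z\in B:|f(z)-g_k(z)|\le2^{-b}\},$$
*such that these sets cover $B$.*

We call $\tilde f(z)=g_k(z)$, where $k$ is the least index with $z\in S_k$, the *surrogate* of $f$.

These two lemmas combine several earlier ideas. Renegar (1987) showed that roots of a fixed-degree polynomial can be approximated in doubly logarithmically many arithmetic steps. Cutting at zeros of derivatives and subdividing geometrically are standard in the parametrization of semialgebraic sets (Yomdin 2015; see also Binyamini and Novikov 2019). The division-free Newton iteration is due to Ulm (1967). The next lemma uses a plane sweep in the manner of Bentley and Ottmann (1979).

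**Lemma 4.** *Suppose $N$ surrogates, or $N$ pairs of surrogates, are given on a common nondegenerate box $B\subset\mathbb R^n$, where $n\in\{1,2\}$. In $N^n\,\mathrm{poly}(b,\log N)$ time one can compute open cells whose union is dense in $B$, and for each cell a polynomial, or a pair of polynomials, equal there to the sum of the surrogates. Each cell is described by a formula of size $\mathrm{poly}(b)$ in a fixed number of variables. Each polynomial has size $\mathrm{poly}(b,\log N)$.*

It remains to handle the minimization over $\lambda$ one cell at a time. Fix $x\in[0,R]$ and, for all real $y$ and $\lambda$, put
$$f_i(y,\lambda)=|\lambda|\theta^\rho+\max_{w\in\mathcal W}\big(\Lambda(x,y,w)-\lambda\|w-\hat w_i\|^\rho\big).\tag{9}$$
Their average is convex in $\lambda$, so near-optimality of $\lambda$ can be certified by a small finite difference. Let $K\ge1$ be a Lipschitz constant of all the $f_i$, and let $M\ge2pR/\theta^\rho$. For $L$-bit data, both can be chosen as integers of $O(L)$ bits.

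---

**Algorithm 1: Maximizing $h(x,\cdot)$ over $I=[0,x]$ or $I=[x,R]$ to accuracy $\varepsilon$**

1. If $I$ is a single point, return $0$. Otherwise set $\eta=\varepsilon/(4K)$ and $\delta=\varepsilon\eta/(32(M+1))$.
2. On $I\times[-1,M]$, compute surrogates with error at most $\delta$ for $f_i(y,\lambda)$ and for $f_i(y,\lambda+\eta)-f_i(y,\lambda)$. Call their averages $\tilde F$ and $\tilde G$.
3. On each cell of Lemma 4, compute $\sup\{\tilde F:|\tilde G|<2\delta\}$ to accuracy $\delta$. Return the largest value.

For $\rho=\infty$, use the summands of (8) and omit $\lambda$ and $\tilde G$.

---

**Algorithm 2: Bisection on the optimality condition**

1. Start with $J=[0,R]$.
2. Let $x$ be the midpoint of $J$. If $J$ has length at most $\varepsilon/p$, return $x$.
3. Estimate $\bar\gamma(x)$ and $\underline\gamma(x)$ to accuracy $\varepsilon/4$ by Algorithm 1. If the estimates differ by at most $\varepsilon/2$, return $x$.
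4. Keep the right half of $J$ if the estimate of $\bar\gamma(x)$ is larger, and the left half otherwise. Go to step 2.

---

**Theorem 2.** *Fix $\rho,q\in[1,\infty]$, each rational or infinite. Let Assumption 1 hold, and let $p,c,\theta,\kappa,\mu$, the corners of $\mathcal W$, and the samples be rational with bit length at most $L$. For $\varepsilon\in\{\frac12,\frac14,\frac18,\dots\}$, Algorithm 2 returns a rational $x$ with $\gamma(x)\le\gamma^*+\varepsilon$ in*
$$N^2\,\mathrm{poly}\big(L,\log N,\log(1/\varepsilon)\big)$$
*bit operations. For $\rho=\infty$, the factor $N^2$ improves to $N$. If $\gamma^*>0$, then also $|x-x^*|\le\varepsilon(\bar x-\underline x)/\gamma^*$.*

**Remark 2.** The degree of the polynomial factor depends on $\rho$ and $q$ and is large, so we make no claim of practical speed. When only demand is random, the method of Fiechtner and Blanchet is much simpler. ◇

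## 4. Special Case: The Type-$\infty$ Ball with the $\ell_\infty$ Norm

In the model of Chen and Xie, the $i$th summand of (8) is a function $h_i$ from Lemma 1. No approximation is then needed. The over-ordering regret is built from up to order $N^2$ kinks, but these form $N$ monotone sequences and can be searched without being listed.

**Theorem 3.** *Let $\rho=q=\infty$ and let Assumption 1 hold. An exactly optimal order for (2) can be computed deterministically with $O(N\log^2N)$ arithmetic operations, comparisons, and square roots. If the data are rational and $\gamma^*>0$, then $x^*$ is rational or a quadratic irrational.*

Unlike the cost of golden section search, this count involves neither a tolerance nor the magnitudes of the data.

## 5. Models with Several Decisions

Now let $x$ and $y$ range over a nonempty rational polytope $\mathcal X\subset\mathbb R^m$. Let $\mathcal W\subset\mathbb R^n$ be a bounded rational box, equipped with an $\ell_q$ norm with positive rational weights. Let $\Pi(x,w)$ be an expression built from the coordinates and rational constants by addition, multiplication, minimum, and maximum. Define $h$ as before, and put $\gamma(x)=\max_{y\in\mathcal X}h(x,y)$ and $\gamma^*=\min_{x\in\mathcal X}\gamma(x)$. Examples include:

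- several suppliers, with $\Pi=p\min\{\sum_ju_jx_j,v\}-\sum_jc_ju_jx_j$;
- several items under a budget, with $\Pi=\sum_j(p_j\min\{u_jx_j,v_j\}-c_ju_jx_j)$;
- joint choice of a quantity $x_1$ and a price $x_2$, with $\Pi=x_2\min\{ux_1,(v-\beta x_2)^+\}-cux_1$.

### 5.1. Fixed Dimension

The next result requires no concavity of the profit.

**Theorem 4.** *Fix $m$, $n$, the number of operations in $\Pi$, and $\rho,q\in[1,\infty]$, each rational or infinite. For rational samples and a rational radius $\theta>0$, one can approximate $\gamma^*$ within $\varepsilon$, and find a rational $x\in\mathcal X$ with $\gamma(x)\le\gamma^*+\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$.*

### 5.2. Many Suppliers

Hardness is known for minimax regret linear programming (Averbakh and Lebedev 2005) and for evaluating the regret of max-affine losses under a type-1 ball (Fiechtner and Blanchet 2025). Here it arises with a single product, identical unit costs, and box constraints.

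**Theorem 5.** *Consider the model with $m$ suppliers, where $p=2$, all $c_j=1$, $\mathcal X=[0,4]^m$, $\mathcal W=[0,1]^m\times[0,8]$, and $\rho=q=\infty$ with unit weights. If $m$ is part of the input, approximating $\gamma^*$ within $\theta/5$ is NP-hard. This holds even when the samples are integral and $1/\theta$ is an integer bounded by a polynomial in $m$.*

## 6. Conclusion

The random-yield regret model remains solvable in polynomial time when the samples share a transportation budget, although the concavity behind the demand-only algorithm is lost. The type-$\infty$ ball keeps two advantages in our results: a nearly linear algorithm and, near a regular density, a regret quadratic in the radius. We do not know whether nearly linear time is possible for finite orders.

## Appendix A. Proofs

*Proof of Lemma 1.* For $y\ge x$ we have $\Lambda=-cud+p\min\{ud,(v-ux)^+\}$. This is nondecreasing in $v$. In $u$, it is nondecreasing up to $v/y$ and nonincreasing afterwards. Taking $v=\bar v_i$ and the feasible $u$ nearest to $\bar v_i/y$ gives (3).

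For $y\le x$ we have
$$\Lambda=cud-p\min\{ud,(v-uy)^+\}=\max\{-(p-c)ud,\ cud-p(v-uy)^+\}.$$
The first term is largest at $\underline u_i$ and the second at $(\bar u_i,\underline v_i)$. This gives (4). □

*Proof of Proposition 1.* The set in question is compact, because $\mathcal F$ is compact and $\pi_{\mathbb P}(y)$ is jointly continuous. Let $\underline x$ and $\bar x$ be its least and greatest elements, attained under $\mathbb P_1$ and $\mathbb P_2$. For $\underline x<t<\bar x$ we have $\pi'_{\mathbb P_1}(t)\le0\le\pi'_{\mathbb P_2}(t)$. Some mixture of $\mathbb P_1$ and $\mathbb P_2$ therefore has right derivative zero at $t$. Hence the set is an interval.

By concavity,
$$\bar\gamma(x)=\max_{\mathbb P\in\mathcal F}\int_x^\infty(\pi'_{\mathbb P}(t))^+dt,\qquad\underline\gamma(x)=\max_{\mathbb P\in\mathcal F}\int_0^x(-\pi'_{\mathbb P}(t))^+dt.$$
Both functions are nonnegative, convex, and $p$-Lipschitz. The first is nonincreasing and vanishes at $\bar x$. The second is nondecreasing and vanishes at $\underline x$. Monotonicity gives (5), so every point where they agree is optimal. By continuity they agree at some $x^*\in[\underline x,\bar x]$.

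If $\gamma^*=0$, both regrets vanish at any optimal order. Such an order maximizes every $\pi_{\mathbb P}$ and so lies in $[\underline x,\bar x]$. If $\gamma^*>0$, then $\underline x<x^*<\bar x$. For $x<x^*$, convexity and $\bar\gamma(\bar x)=0$ give
$$\bar\gamma(x)-\gamma^*\ge\gamma^*(x^*-x)/(\bar x-x^*).$$
The symmetric inequality holds for $\underline\gamma$ when $x>x^*$. These inequalities prove (6) and uniqueness. □

*Proof of Theorem 1.* Put $s=\theta^{\rho/(\rho+1)}$. For $\theta\le1$ we have $s\le\sqrt\theta$, so $s$ is small uniformly in $\rho$. All constants below are independent of $\rho$ and $q$. Every $\mathbb P\in\mathcal F$ satisfies $d_\rho(\mathbb P,\mathbb P_0)<2\theta$. Thus $\mathbb E_{\mathbb P}[u]\ge\mathbb E_{\mathbb P_0}[u]-2\theta/\kappa$, which gives Assumption 1 for small $\theta$.

*Step 1: Curvature under $\mathbb P_0$.* Write $\pi_0=\pi_{\mathbb P_0}$. By (1), $\pi_0'$ decreases continuously from $(p-c)\mathbb E_{\mathbb P_0}[u]$ to $-c\,\mathbb E_{\mathbb P_0}[u]$. It therefore vanishes at some $x_0>0$. The line $v=ux_0$ has positive mass on both sides, so it meets the interior of $\mathcal W$. The lower bound on the density gives $c_1>0$ such that, for all $t<t'$ near $x_0$,
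$$\pi_0'(t)-\pi_0'(t')=p\,\mathbb E_{\mathbb P_0}[u\,\mathbb I_{\{ut<v\le ut'\}}]\ge c_1(t'-t).\tag{10}$$

*Step 2: Upper bounds.* Couple $w\sim\mathbb P\in\mathcal F$ and $w_0\sim\mathbb P_0$ at $L^\rho$ distance at most $2\theta$. The event $\|w-w_0\|>2s$ has probability at most $(\theta/s)^\rho=s$ for finite $\rho$, and probability zero for $\rho=\infty$.

Outside this event, $|u-u_0|\le2s/\kappa$, and the indicators of $v>ut$ and $v_0>u_0t$ agree unless $|v_0-u_0t|\le2s(1+t/\kappa)$. For $0\le t\le x_0+1$, this strip has probability $O(s)$. By (1),
$$|\pi'_{\mathbb P}(t)-\pi'_0(t)|\le C_1s\qquad(0\le t\le x_0+1).$$
With (10), this places every maximizer $y$ of $\pi_{\mathbb P}$ within $2C_1s/c_1$ of $x_0$. Hence $\bar x-\underline x=O(s)$. Concavity also gives $\pi_{\mathbb P}(y)-\pi_{\mathbb P}(x_0)\le\pi'_{\mathbb P}(x_0)(y-x_0)=O(s^2)$. Thus $\gamma^*\le\gamma(x_0)=O(s^2)$.

*Step 3: Lower bounds.* For small $r>0$, let
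$$A=\{w\in\mathcal W:u(x_0-r)<v\le u(x_0+r)\}.$$
Fix points $w^+,w^-\in\mathcal W$ strictly above and below the line $v=ux_0$. Obtain $\mathbb P^\pm$ from $\mathbb P_0$ by moving each point of $A$ straight toward $w^\pm$ until it reaches the line $v=u(x_0\pm r)$. These moves stay in $\mathcal W$ and keep $u>0$.

For some $C_2\ge1$, both $\mathbb P_0(A)$ and the length of every move are at most $C_2r$. Choose $r=s/(2C_2)$. Then $d_\rho(\mathbb P^\pm,\mathbb P_0)\le(s/2)^{1+1/\rho}\le\theta/2$, so $\mathbb P^\pm\in\mathcal F$.

Let $x_0-r\le t<x_0+r$. At $t$, the indicator in (1) equals $1$ for the points moved under $\mathbb P^+$ and $0$ for those moved under $\mathbb P^-$. For points outside $A$, it is constant on $[x_0-r,x_0+r]$. The yield changes by $O(r)$ on a set of mass $O(r)$. Hence, by (10),
$$\pi'_{\mathbb P^+}(t)=\pi_0'(x_0-r)+O(r^2)\ge\tfrac12c_1r,\qquad\pi'_{\mathbb P^-}(t)=\pi_0'(x_0+r)+O(r^2)\le-\tfrac12c_1r.$$
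It follows that $\bar x-\underline x\ge2r$, and that $\bar\gamma(x_0)$ and $\underline\gamma(x_0)$ are both at least $c_1r^2/2$. Inequality (5) completes the proof. □

*Proof of Lemma 2.* We use induction on $D$. Constants depend only on $D$. Let $P(T)=\sum_ja_jT^j$, and let $Z$ consist of $0$ and the real roots of $P',\dots,P^{(D-1)}$. For $D=1$, this means $Z=\{0\}$.

Let $\omega\le\frac18$ be a constant chosen below. Applying the induction hypothesis to the derivatives, with $b+O(1)$ in place of $b$, and adding the zero polynomial gives a list $\mathcal G$ that approximates each point of $Z$ within $\omega2^{-b}$. We include $\mathcal G$ in the output.

Let $z\in Z$ be nearest to $t$, and put $r=|t-z|$. Cauchy's root bound gives $r\le|t|\le2^{2b+1}$. If $r\le2^{-b-1}$, then $\mathcal G$ already approximates $t$. Assume therefore that $r>2^{-b-1}$.

*Step 1: Derivative bounds.* Put $e_j=r^j|P^{(j)}(t)|$. For $1\le j\le D$, we claim that $e_k\le C_je_j$ for all $k\ge j$, where $C_D=1$ and $C_j=8C_{j+1}^2$.

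Assume the claim for $j+1$, and put $\sigma=1/(4C_{j+1})$. On $[t-\sigma r,t+\sigma r]$, Taylor's formula shows that $P^{(j+1)}$ differs from $P^{(j+1)}(t)$ by at most
$$C_{j+1}(e^\sigma-1)|P^{(j+1)}(t)|\le\tfrac12|P^{(j+1)}(t)|.$$
Since $P^{(j)}$ has no zero on this interval, $|P^{(j)}(t)|\ge\frac12\sigma r|P^{(j+1)}(t)|$. Thus $e_{j+1}\le8C_{j+1}e_j$, and the claim follows for $j$.

Let $C=C_1$. The bound $e_D\le Ce_1$ and the bounds on $a$, $t$, and $r$ give $2^{-O(b)}\le|P'(t)|\le2^{O(b)}$. Put $\ell=r/(3C)$ and
$$Q(\tau)=\frac{P(t+\ell\tau)}{\ell P'(t)}.$$
Then $Q(0)=0$ and $Q'(0)=1$. Taylor's formula gives $|Q''(\tau)|\le eC\ell/r\le1$ for $|\tau|\le1$.

*Step 2: Starting values.* Take $\omega=1/(72C)$. There is a set $\mathcal D$ of $O(b)$ dyadic numbers, independent of $a$, that approximates both $t-z$ and $1/P'(t)$ with relative error at most $\omega$. Indeed, floating-point numbers with $O(1)$ significant bits and exponents of magnitude $O(b)$ suffice.

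Hence some $g\in\mathcal G$ and $\Delta,s_0\in\mathcal D$ satisfy, with $t_0=g(a)+\Delta$,
$$|t_0-t|\le\omega2^{-b}+\omega r\le3\omega r=\ell/8,\qquad|1-s_0P'(t)|\le1/8.$$

*Step 3: Iteration.* Define
$$t_{k+1}=t_k-s_kP(t_k),\qquad s_{k+1}=s_k\big(2-s_kP'(t_{k+1})\big).$$
With $\tau_k=(t_k-t)/\ell$ and $\sigma_k=s_kP'(t)$, this reads
$$\tau_{k+1}=\tau_k-\sigma_kQ(\tau_k),\qquad1-\sigma_{k+1}=(1-\sigma_k)^2+\sigma_k^2\big(Q'(\tau_{k+1})-1\big).$$
Let $E_k=\max\{|\tau_k|,|1-\sigma_k|\}$. If $E_k\le\frac18$, then
$$|\tau_{k+1}|\le E_k^2+\tfrac9{16}E_k^2,\qquad|1-\sigma_{k+1}|\le E_k^2+\tfrac{81}{64}|\tau_{k+1}|.$$
Thus $E_{k+1}\le4E_k^2$, and so $4E_k\le2^{-2^k}$. For $k=\lceil\log_2(3b+1)\rceil$ we obtain $|t_k-t|\le2^{-b}$.

For each choice of $(g,\Delta,s_0)$, this iterate is a polynomial in $a$, and we add it to the list. Each iteration multiplies degrees and coefficient bit lengths by at most a constant. There are $O(\log b)$ iterations and a fixed number of variables, so the whole list is computed in $\mathrm{poly}(b)$ time. □

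*Proof of Lemma 3.* By Fact A, the graph of $f$ has a quantifier-free description by boundedly many nonzero integer polynomials of bounded degree. At every point of the graph one of them vanishes, since otherwise the graph would contain an open set. Their product $P(z,T)=\sum_{j=0}^Da_j(z)T^j$ therefore satisfies $P(z,f(z))=0$ for all $z$. Here $a_D\not\equiv0$ and necessarily $D\ge1$.

The value $a_D(z)$ may be too small for Lemma 2, so we shift $z$ slightly. Let $z^\alpha$ be a monomial of $a_D$ of maximal total degree $e$. The mixed finite difference of $a_D$ of order $\alpha$ with step $\zeta$ equals $\alpha!\,\zeta^e$ times the nonzero integer coefficient of $z^\alpha$. It is also a combination of the values $a_D(z+\zeta k)$, for integer vectors $0\le k\le\alpha$, with total absolute weight $2^e$. Hence for every $z$ some such $k$ satisfies
$$|a_D(z+\zeta k)|\ge(\zeta/2)^e.$$

Choose $\zeta=2^{-2b-O(1)}$ so that $|f(z+\zeta k)-f(z)|\le2^{-b-2}$ for all these $k$ and all $z\in B$. Apply Lemma 2 with a sufficiently large parameter $b'=\mathrm{poly}(b)$. For each $z\in B$, one of the polynomials
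$$g\big(a_0(z+\zeta k),\dots,a_D(z+\zeta k)\big)$$
is then within $2^{-b-1}$ of $f(z)$. Round their coefficients to dyadic numbers of $\mathrm{poly}(b)$ bits, changing their values on $B$ by at most $2^{-b-1}$. The resulting sets $S_k$ cover $B$, and Fact A provides their descriptions. □

*Proof of Lemma 4.* For $n=1$, sort the $N\,\mathrm{poly}(b)$ breakpoints and update the sum from left to right. The coefficients are dyadic, so all partial sums have size $\mathrm{poly}(b,\log N)$. This size bound also applies below.

Let $n=2$. For each $i$, Fact A divides $B$ into $\mathrm{poly}(b)$ vertical strips. Each strip is cut by $\mathrm{poly}(b)$ arcs, which are graphs of continuous algebraic functions. Between consecutive arcs, the $i$th surrogate (or pair) is polynomial. Count the top and bottom of each strip as arcs. Give each arc a weight equal to the polynomial above it minus the polynomial below it, using zero outside $B$. Away from arcs and strip boundaries, the sum of the surrogates at a point is the total weight of the arcs passing below it.

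There are $S=N\,\mathrm{poly}(b)$ arcs. The strip boundaries together cut $B$ into $O(S)$ slabs, within each of which the set of arcs is fixed. Order the arcs by height, breaking ties by index. The relative order of two arcs changes at only $\mathrm{poly}(b)$ abscissae, which Fact A computes. Call each such change an event, and sort all the events.

Sweep each slab from left to right. Store its arcs in a balanced search tree with subtree sums of the weights, building the tree afresh for each slab. At an event abscissa, delete all arcs involved and reinsert them in their order just to its right.

An arc that is not involved keeps its order relative to every other arc. So two uninvolved arcs are adjacent after the event exactly when they were adjacent before it, and the total weight below them is unchanged. We therefore close only the cells bordering a deleted arc, and open a cell for each adjacent pair containing a reinserted arc. A cell is the open region between two arcs over an interval, and its polynomial is a prefix sum in the tree.

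Building the trees takes $O(S^2)$ tree operations, and each of the $S^2\,\mathrm{poly}(b)$ events adds $O(1)$ more. Each operation costs $\mathrm{poly}(b,\log N)$. □

*Proof of Theorem 2.* We first check the accuracy of Algorithm 1, then its cost, and then the bisection.

*Step 1: Accuracy.* For $\rho=\infty$, the error is at most $2\delta$ by (8) and continuity. Let $\rho<\infty$, and put
$$F=\frac1N\sum_if_i,\qquad G(y,\lambda)=F(y,\lambda+\eta)-F(y,\lambda),\qquad H=\max_{y\in I}h(x,y).$$
For $y\in I$, the function $F(y,\cdot)$ is convex on $\mathbb R$, and $F(y,\lambda)>F(y,0)$ for $\lambda<0$. Since $|\Lambda|\le pR$, we have $F(y,0)\le pR$ and $F(y,\lambda)\ge\lambda\theta^\rho-pR$. Thus $F(y,\cdot)$ has a minimizer $\lambda^*\in[0,M]$, and its minimum is $h(x,y)$ by (7).

Take $y$ with $h(x,y)=H$. Then $G(y,\lambda^*-\eta)\le0\le G(y,\lambda^*)$. So $G(y,\lambda)=0$ for some $\lambda\in[-1,M]$, and $F(y,\lambda)\ge H$. By continuity and the density of the cells, some point of a cell has $|G|<\delta$ and $F>H-\delta$. There $|\tilde G|<2\delta$ and $\tilde F>H-2\delta$.

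Conversely, suppose $|\tilde G(y,\lambda)|<2\delta$, so that $|G(y,\lambda)|<3\delta$. If $\lambda^*\in[\lambda,\lambda+\eta]$, then $F(y,\lambda)\le h(x,y)+K\eta$. Otherwise convexity gives
$$h(x,y)=F(y,\lambda^*)\ge F(y,\lambda)+(\lambda^*-\lambda)\frac{G(y,\lambda)}{\eta}\ge F(y,\lambda)-\frac{3\delta(M+1)}\eta.$$
The output therefore differs from $H$ by at most $K\eta+3\delta(M+1)/\eta+3\delta<\varepsilon$.

*Step 2: Cost.* Rational powers are first-order definable: $t=|z|^{j/k}$ exactly when $t\ge0$ and $t^{2k}=z^{2j}$. Maxima over the compact sets in (8) and (9) are definable as well. Every $x$ queried by Algorithm 2 has $O(L+\log(1/\varepsilon))$ bits. Since $\rho$ and $q$ are fixed, the functions in Algorithm 1 satisfy the hypotheses of Lemma 3 with $b=O(L+\log(1/\varepsilon))$.

On each cell, the supremum is found by bisection on its value, using Fact A, in $\mathrm{poly}(b,\log N)$ time. By Lemma 4, Algorithm 1 costs $N^2\,\mathrm{poly}(b,\log N)$, or $N\,\mathrm{poly}(b,\log N)$ if $\rho=\infty$.

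*Step 3: Bisection.* If Algorithm 2 stops in step 3, then $|\bar\gamma(x)-\underline\gamma(x)|\le\varepsilon$, and (5) gives $\gamma(x)\le\gamma^*+\varepsilon$. Otherwise it learns the correct sign of $\bar\gamma(x)-\underline\gamma(x)$. By Proposition 1, $J$ then still contains an optimal order. After $O(b)$ rounds its length is at most $\varepsilon/p$, which suffices because $\gamma$ is $p$-Lipschitz. The bound on $|x-x^*|$ follows from (6). □

*Proof of Theorem 3.* By (8), $Nh=\sum_ih_i$, where the $i$th rectangle is the part of $\mathcal W$ within distance $\theta$ of $\hat w_i$. Since $\theta,\bar u,\bar v>0$, Lemma 1 applies.

*Step 1: Testing an order.* Let $\mathcal T$ be the set of ratios $\bar v_i/\bar u_i$ and $\bar v_i/\underline u_i$. These cut $[x,R]$ into $O(N)$ pieces. By (3), on each piece
$$Nh(x,y)=A(y-x)+E(1-x/y)+p\sum_{i\in\mathcal I}(\bar v_i-\underline u_ix)^+,\tag{11}$$
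where $A$, $E\ge0$, and $\mathcal I$ depend only on the piece. If $A\ge0$, the right endpoint is a maximizer. If $A<0$, the point of the piece nearest to $\sqrt{Ex/|A|}$ is a maximizer. Sorting and prefix sums thus give $\bar\gamma(x)$ in $O(N\log N)$ operations.

By (4), each $h_i(x,\cdot)$ has $O(1)$ affine pieces on $[0,x]$, so $\underline\gamma(x)$ has the same cost. By Proposition 1, comparing the two values either certifies that $x$ is optimal or shows on which side the optimal orders lie. Call this a test. We shrink an interval $J\subseteq[0,R]$ containing an optimal order by $O(\log N)$ tests, stopping if a test finds an optimum.

*Step 2: Ordering too little.* Put $\beta_0=0$ and $\beta_i=\underline v_i/\bar u_i$. By binary search, remove all points of $\mathcal T$ and all $\beta_i$ from the interior of $J$. For $x\in J$ the pieces in (11) are now fixed, except that the first begins at $x$. The last term of (11) is affine in $x$.

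For each piece with $A<0$, the point $\sqrt{Ex/|A|}$ meets an endpoint of the piece for at most two positive values of $x$. Remove these $O(N)$ values by another binary search. On $J$, the maximum over each piece now has the form $a_0+a_1\sqrt x+a_2x$, where $a_1$ is $0$ or $-2\sqrt{|A|E}$.

*Step 3: Ordering too much.* By (4), $h(x,\cdot)$ is convex on each of the pieces into which the $\beta_k$ cut $[0,x]$. Hence
$$\underline\gamma(x)=\max\Big\{0,\ \max_{k:\beta_k\le x}h(x,\beta_k)\Big\}.$$
On $x\ge\beta_k$, the function $h_i(x,\beta_k)$ is affine if $\beta_k\ge\beta_i$. Otherwise it has one kink, at
$$\xi_{ik}=\beta_k+\frac{p\bar u_i(\beta_i-\beta_k)}{c\bar u_i+(p-c)\underline u_i}.$$
For fixed $i$, this is affine in $\beta_k$. Once the $\beta_k$ are sorted, the kinks form $N$ monotone rows whose entries can be computed on demand.

We use the weighted-median device of Johnson and Mizoguchi (1978). In each row, find by binary search the block of entries in the interior of $J$. Then test the weighted median of the block medians, with the block lengths as weights. Whichever side is discarded, rows holding at least half of the remaining entries each lose at least half of their block. After $O(\log N)$ rounds, each costing $O(N\log N)$, no kink remains in the interior of $J$.

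*Step 4: Solving the balance equation.* On $J$, each of $\bar\gamma$ and $\underline\gamma$ is now the maximum of $O(N)$ polynomials of degree at most two in $\sqrt x$. Those for $\underline\gamma$ are affine in $x$. Their coefficients follow from evaluating all $h(x,\beta_k)$ at two interior points of $J$, as in Step 1.

The upper envelope of $O(N)$ quadratics has $O(N)$ pieces and is computed in $O(N\log N)$ operations (Sharir and Agarwal 1995). Solving $\bar\gamma=\underline\gamma$ on each common piece gives an optimal order.

For rational data, every tested point is rational. The final equation has the form $a_0+a_1\sqrt x+a_2x=0$ with $a_0,a_1^2,a_2$ rational. If $\gamma^*>0$, uniqueness shows that it is not an identity. Then $x^*$ is a root of the nonzero polynomial $(a_0+a_2x)^2-a_1^2x$. □

*Proof of Theorem 4.* Enclose $\mathcal X$ in a rational box $B_0$ of polynomial bit length. Within distance $1$ of $B_0$, the profit has a bound and a Lipschitz constant of polynomial bit length, uniformly in $w$. For finite $\rho$, define $f_i(x,y,\lambda)$ by (9), now with $x$ as a variable. As in the proof of Theorem 2, the minimum in (7) is attained in $[0,M]$ for some $M$ of polynomial bit length. For $\rho=\infty$, use the summands of (8) and omit $\lambda$.

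Let $\delta=\varepsilon/4$. Lemma 3 gives surrogates with error at most $\delta$ on $B_0\times B_0\times[0,M]$. Compute one cylindrical decomposition for all the polynomials describing their pieces. The dimension is fixed, so there are polynomially many cells. On each cell, the average $\tilde F$ of the surrogates is one explicit polynomial. Therefore the sentence
$$\exists x\in\mathcal X\ \ \forall y\in\mathcal X\ \ \exists\lambda\in[0,M]:\quad\tilde F(x,y,\lambda)\le t$$
has polynomial size and a fixed number of variables. It is true when $t\ge\gamma^*+\delta$, and every witness $x$ satisfies $\gamma(x)\le t+\delta$.

Bisection and Fact A yield $t\in[\gamma^*-\delta,\gamma^*+2\delta]$ for which the sentence is true, together with an algebraic witness. Approximate this witness by a rational vector. Then take an $\ell_\infty$-nearest point of $\mathcal X$ by linear programming, which at most doubles the approximation error. Since $\gamma$ is Lipschitz with a constant of polynomial bit length, polynomially many bits keep the additional regret below $\delta$. □

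*Proof of Theorem 5.* It is NP-complete to decide whether $[m]$ can be two-colored so that none of a given family of three-element subsets is monochromatic (Lovász 1973). Given such a family, let $a_1,\dots,a_K\in\{0,1\}^m$ list its incidence vectors and the $m$ unit vectors. Put
$$x^\circ=(2,\dots,2),\qquad\eta=\frac1{2m},\qquad\theta=\frac{\eta}{K(4m+1)}.$$
Use the $2K$ samples $(a_k,\ a_k^\top x^\circ+\sigma)$, where $k\in[K]$ and $\sigma=\pm1$. The profit is $\Pi(y,u,v)=v-|v-u^\top y|$.

For $(u,v)\in\mathcal W$ within $\theta$ of sample $(k,\sigma)$, put $r(y)=\sigma(v-u^\top y)$. Then $\Lambda(x,y,u,v)=|r(x)|-|r(y)|$. For $y=x^\circ+z\in\mathcal X$,
$$|r(y)-(1-\sigma a_k^\top z)|\le\theta(4m+1)\le\eta.\tag{12}$$
For both samples with index $k$, the coordinate $u_j$ ranges over the same interval of length $\theta$, either $[0,\theta]$ or $[1-\theta,1]$.

*Case 1: No valid coloring exists.* Let $y=x^\circ+z\in\mathcal X$ and $t=\max_k|a_k^\top z|$. Color $j$ according to whether $z_j\ge0$. Some triple is monochromatic, and it contributes at most $t$ to $\|z\|_1$. Hence $\|z\|_1\le(m-2)t$.

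By (12), $r(x^\circ)>0$ and
$$\Lambda(x^\circ,y,u,v)=\sigma u^\top z-2(-r(y))^+\le\sigma u^\top z-2(\sigma a_k^\top z-1-\eta)^+.$$
Average over the samples in (8), pairing those with the same $k$. This gives
$$h(x^\circ,y)\le\frac\theta2(m-2)t-\frac1K(t-1-\eta)^+.$$
Since $\theta m/2\le1/K$, the right side is largest at $t=1+\eta$. Thus $\gamma^*\le\frac\theta2(m-\frac32)$.

*Case 2: A valid coloring $s\in\{\pm1\}^m$ exists.* Then $|a_k^\top s|=1$ for all $k$. For $\tau=\pm1$, define $\mathbb P_\tau\in\mathcal F$ by keeping the demands and choosing yields $u^{k,\sigma}$ with $u^{k,+}-u^{k,-}=\tau\theta s$. Let $y_\tau=x^\circ+\tau(1-\eta)s\in\mathcal X$.

By (12), $r(y_\tau)\ge0$ at every perturbed sample. For any $x\in\mathcal X$ we therefore have $\Lambda(x,y_\tau,u,v)\ge\sigma u^\top(y_\tau-x)$, and so
$$\gamma(x)\ge\frac\theta2\big[(1-\eta)m+\tau s^\top(x^\circ-x)\big].$$
Choosing the better sign gives $\gamma^*\ge\frac\theta2(m-\frac12)$.

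The two cases are separated by $\theta/2$, so an approximation of $\gamma^*$ within $\theta/5$ distinguishes them. Finally, $1/\theta=2mK(4m+1)=O(m^5)$. □
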